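\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Self-adaptive step sizes for nonsmooth stochastic programming and their optimality in high-dimensional Gaussian robust regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithm SGDA of Thang and Hai accepts every stochastic gradient step and multiplies the step size by $\kappa<1$ whenever an Armijo test on the current sample fails. It was offered as a heuristic, and for smooth losses it need not converge. We show that kinks in the sample losses can make it optimal. Consider least absolute deviation regression with standard Gaussian features in $\R^d$ and independent noise with an arbitrary, unknown law. Take $\kappa=e^{-\beta/d}$, with $\beta$ an absolute constant, and a sufficiently large first step. Over horizons up to $e^{cd}$, SGDA then matches every rule that chooses a step size before seeing the current sample, even a rule that knows the noise law and the solution. The match is up to absolute constants in time and accuracy, plus an additive cost logarithmic in the first step. The upper bound on the running time extends to log-concave features and all horizons under a doubling condition on the noise. We also treat smooth quasiconvex risks on closed convex sets. If the test fails with probability of the order of the step size, as it does in regular quantile regression, and the risk satisfies a growth condition when the set is unbounded, then the iterates converge almost surely to a stationary point.

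\medskip
\noindent\textbf{Keywords} stochastic gradient algorithms $\cdot$ self-adaptive step sizes $\cdot$ quasiconvex functions $\cdot$ nonsmooth losses $\cdot$ robust regression

\noindent\textbf{Mathematics Subject Classification} 90C15 $\cdot$ 90C26 $\cdot$ 62L20 $\cdot$ 62F35
\end{abstract}

\section{Introduction}

The speed of a stochastic gradient method depends heavily on its step sizes. The conditions $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$ of Robbins and Monro \cite{RM} ensure convergence in many problems, but they do not say which schedule is fast. That depends on the noise and on the distance to the solution, and neither is known to the user.

Konnov \cite{Konnov} proposed to accept each step and to use the Armijo inequality only to decide whether the next one should be shorter. Thang and Hai \cite{TH} applied such a rule to gradient projection and proved convergence for smooth quasiconvex programs on unbounded sets. They also stated a stochastic version, Algorithm SGDA, which they used in machine learning without a guarantee. Stochastic line searches have been analyzed for smooth losses under interpolation (Vaswani et al.\ \cite{Vaswani}, 2019) or with an added decay mechanism (Jiang and Stich \cite{JS}, 2023). An older idea is to reduce the step when successive gradients disagree. Kesten's rule \cite{Kesten,DJ} moves along a prescribed Robbins--Monro sequence, while the multiplicative rule of Plakhov and Cruz \cite{PC} can stop short of the solution. Restarts adapt to unknown uniform convexity, with a fixed budget and a logarithmic loss \cite{JN}.

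Streaming regression with the absolute loss is a demanding test for any such rule, because different noise laws need different schedules. Pesme and Flammarion (\cite{PF}, 2020) obtained a squared error $\widetilde O(1/n)$ under oblivious outliers by averaging, but their bound has terms of this order that remain when the noise level tends to zero. For noiseless inliers, Jeong et al.\ (\cite{JNR}, 2024) obtained an error of about $\exp(-cn/(d\log^2 n))$. Their schedule uses the horizon and a bound on the corruption rate, and they ask for an adaptive, horizon-free one. Shen et al.\ (\cite{SXZ}, 2024) obtained a geometric phase followed by the rate $\sqrt{d/n}$. Their steps depend on the current error in the first phase and on a bound for the noise density in the second. The last two papers allow noise that depends on the features, which our regression rates do not.

In this paper we show that SGDA finds a suitable schedule by itself. For the absolute loss, the test fails exactly when the step jumps well past the kink. The frequency of this event measures the curvature of the risk, although every sample loss is piecewise linear. We obtain three results.
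\begin{itemize}
\item \emph{Convergence} (Theorem \ref{t1}). Suppose that the risk is smooth, the failure probability is of the order of the step size, and a growth condition holds at infinity. Then SGDA generates Robbins--Monro steps, and the convergence theorem of \cite{TH} holds almost surely.
\item \emph{Adaptation} (Theorem \ref{t2}). Suppose that the failure probability is comparable to $d$ times the relative progress of a step, the sample gradients satisfy moment bounds, $\kappa=e^{-\beta/d}$ with $\beta$ small, and the first step is large enough. Then the error is reduced from $R$ to $O(\varepsilon)$ in
\[
O\Big(d\int_\varepsilon^R\frac{ds}{s\,q(s)^2}\Big)
\]
steps, where $q(s)$ is the unknown slope of the risk at distance $s$ from the solution. The bound concerns the last iterate and has no additional logarithm.
\item \emph{Optimality} (Theorem \ref{t3} and Corollary \ref{c1}). For standard Gaussian features, any independent noise and horizons up to $e^{cd}$, the same integral is a lower bound for all rules that choose the step size before seeing the current sample. Thus SGDA is optimal in this class for each noise law separately, up to constants and a start-up cost.
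\end{itemize}
To our knowledge, no step-size rule was previously known to have the last property.

Section 2 collects the tools. Section 3 contains the algorithm and the two general theorems. Section 4 applies them to quantile and robust regression and proves optimality. Section 5 concludes.

\section{Preliminaries}

Let $C\subset\R^d$ be nonempty, closed and convex, with projection $P_C$. We study
\begin{equation}\label{OP}
\min_{x\in C} f(x),\qquad f(x):=\E f_\xi(x).\tag{OP}
\end{equation}
The losses $f_\xi$ may be nonsmooth, and $g_\xi(x)$ is a fixed selection of their generalized gradients. Both maps are jointly measurable. The samples $\xi^0,\xi^1,\dots$ are independent copies of $\xi$, and $\E_k$ denotes expectation conditional on everything before $\xi^k$ is drawn.

\begin{definition}
Let $f$ be differentiable. A point $x\in C$ is \emph{stationary} if $\ip{\nabla f(x)}{z-x}\ge0$ for all $z\in C$. The function $f$ is \emph{quasiconvex} on $C$ if $f(z)\le f(x)$ implies $\ip{\nabla f(x)}{z-x}\le0$ for $x,z\in C$. It is \emph{pseudoconvex} on $C$ if $\ip{\nabla f(x)}{z-x}\ge0$ implies $f(z)\ge f(x)$.
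\end{definition}

Pseudoconvex functions are quasiconvex. For $x\in C$ and $x^+=P_C(x-\lambda g)$, the projection inequality gives
\begin{equation}\label{proj}
\|x-x^+\|^2\le\lambda\ip{g}{x-x^+}.
\end{equation}
The squared distance to a ball of radius $s>0$ has a $2$-Lipschitz gradient, so
\begin{equation}\label{ball}
(\|z-v\|-s)_+^2\le(\|z\|-s)_+^2-2(1-s/\|z\|)_+\ip zv+\|v\|^2 .
\end{equation}

\begin{lemma}\label{l1}\textup{\cite{RS}}
Let $u_k,v_k,w_k\ge0$ be adapted and $\E_ku_{k+1}\le u_k-v_k+w_k$.
\begin{itemize}
\item[\textup{(i)}] Almost surely on the event $\sum w_k<\infty$, the sequence $u_k$ converges and $\sum v_k<\infty$.
\item[\textup{(ii)}] For $t>0$ and $n\le\infty$, $\ \PP(\sup_{k\le n}u_k>t)\le(\E u_0+\E\sum_{k<n}w_k)/t$.
\end{itemize}
\end{lemma}

By (i), applied to partial sums, a nonnegative series converges almost surely on the event that the series of its conditional means converges.

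\begin{lemma}\label{l2}
Let $|Y|$ have the law of $|N(0,1)|$, and let $dS$ be $\chi^2_d$-distributed. Then $\E e^{uY}\le e^{u\E Y+2u^2}$ for all real $u$. For $0\le u\le1/4$ we have $\E e^{uS}\le e^{2u}$ and $\E e^{-uS}\le e^{-u/2}$. Also $\PP(S\le1/2)\le e^{-d/16}$.
\end{lemma}

\begin{proof}
With an independent copy $Y'$, convexity gives $\E e^{u(Y-\E Y)}\le\E\cosh(u(Y-Y'))\le\E\cosh(2uY)=e^{2u^2}$. The other claims follow from $\E e^{uS}=(1-2u/d)^{-d/2}$, the last one by Markov's inequality with $u=-d/2$.
\end{proof}

\begin{lemma}\label{l3}\textup{\cite{LV,KLT}}
There is an absolute $c_0\in(0,1)$ with the following property. Every two-dimensional marginal of a centered log-concave law with identity covariance has a density that is at least $c_0$ on $[-c_0,c_0]^2$ and at most $c_0^{-1}e^{-c_0(|y_1|+|y_2|)}$ everywhere.
\end{lemma}

\section{Main results}

We use the algorithm of \cite{TH} without its stopping test, since a null step on one sample does not certify stationarity.

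\begin{algorithm}(Algorithm SGDA)\\
\textbf{Step 0.} Take $x^0\in C$, $\lambda_0>0$, $\sigma,\kappa\in(0,1)$ and $k=0$.\\
\textbf{Step 1.} Draw $\xi^k$, and put $g^k=g_{\xi^k}(x^k)$ and $x^{k+1}=P_C(x^k-\lambda_kg^k)$. If
\begin{equation}\label{test}
f_{\xi^k}(x^{k+1})\le f_{\xi^k}(x^k)-\sigma\ip{g^k}{x^k-x^{k+1}},
\end{equation}
put $\lambda_{k+1}=\lambda_k$. Otherwise put $\lambda_{k+1}=\kappa\lambda_k$.\\
\textbf{Step 2.} Increase $k$ by one and return to Step 1.
\end{algorithm}

Let $I_k$ be the indicator that \eqref{test} fails. Let $p(x,\lambda)$ be the probability of failure from the state $(x,\lambda)$, and put $p_k=p(x^k,\lambda_k)=\E_kI_k$.

\begin{remark}
Smoothness of the losses, which is the setting of \cite{TH}, does not give convergence. Take $C=\R$, $f_\xi(x)=(x-\xi)^2/2$ with a fair sign $\xi$, and $\lambda_0\le2(1-\sigma)$. No test ever fails, and $x^{k+1}-x^k=\lambda_0(\xi^k-x^k)$. Convergence of $x^k$ would force convergence of $\xi^k$, which has probability zero.
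\end{remark}

\subsection{Convergence}

We make three assumptions. They are verified for quantile regression in Section 4.1.
\begin{itemize}
\item[(A1)] Problem \eqref{OP} has a solution, and $\nabla f=\E g_\xi$ is $L$-Lipschitz on $C$ for some $L>0$. The function $\E\|g_\xi(x)\|^2$ is bounded on bounded subsets of $C$.
\item[(A2)] For each bounded $X\subset C$, the ratio $p(x,\lambda)/\lambda$ lies between two positive constants on $X\times(0,\lambda_0]$.
\item[(A3)] There are $\hat x\in C$ and $s_0>0$ such that $\ip{\nabla f(x)}{x-\hat x}\ge\lambda_0\E\|g_\xi(x)\|^2$ for all $x\in C$ with $\|x-\hat x\|\ge s_0$.
\end{itemize}
Assumption (A3) is automatic when $C$ is bounded.

\begin{theorem}\label{t1}
Under \textup{(A1)--(A3)}, the following holds almost surely. We have $\sum\lambda_k=\infty$, $\sum\lambda_k^2<\infty$ and $\lambda_k=k^{-1+o(1)}$. The sequence $\{x^k\}$ is bounded, its limit points are stationary, and $\{f(x^k)\}$ converges. Furthermore,
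\begin{itemize}
\item for quasiconvex $f$, the whole sequence $\{x^k\}$ converges;
\item for pseudoconvex $f$, its limit solves \eqref{OP}.
\end{itemize}
\end{theorem}

\begin{proof}
Each value $\kappa^j\lambda_0$ of the step size meets at most one failure. Hence $\sum\lambda_k^sI_k\le\lambda_0^s/(1-\kappa^s)$ for every $s>0$. Taking expectations, we get
\begin{equation}\label{sum}
\textstyle\sum_k\lambda_k^sp_k<\infty\quad\text{almost surely}.
\end{equation}
Put $u_k=(\|x^k-\hat x\|-s_0)_+^2$. Nonexpansiveness of $P_C$, \eqref{ball} and (A3) give
\[
\E_ku_{k+1}\le u_k+\lambda_k^2\,\E_k\|g^k\|^2\,\mathbf 1\{\|x^k-\hat x\|\le2s_0\}.
\]
The last term is summable by (A1), (A2) and \eqref{sum}. By Lemma \ref{l1}, $\{x^k\}$ is bounded, so $p_k/\lambda_k$ stays between two positive random constants.

Now \eqref{sum} gives $\sum\lambda_k^{1+s}<\infty$, and monotonicity gives $k\lambda_k^{1+s}\to0$. In particular $\sum I_k=\infty$. This forces $\sum p_k=\infty$, and so $\sum\lambda_k=\infty$. The increments of $1/\lambda_k$ have bounded conditional means $(\kappa^{-1}-1)p_k/\lambda_k$. Therefore $\sum_{k\ge1}k^{-1-s}(\lambda_{k+1}^{-1}-\lambda_k^{-1})<\infty$, and Kronecker's lemma yields $1/\lambda_k=o(k^{1+s})$. The claims on the step sizes follow.

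For stationarity we use the Moreau envelope, following \cite{DD}. Let
\[
M(x)=\min_{y\in C}\{f(y)+L\|y-x\|^2\}.
\]
The minimizer $y(x)$ is unique and continuous in $x$ by strong convexity. Write $y^k=y(x^k)$. Since $f(x^k)\ge M(x^k)$,
\[
\ip{\nabla f(x^k)}{x^k-y^k}\ge f(x^k)-f(y^k)-\tfrac L2\|x^k-y^k\|^2\ge\tfrac L2\|x^k-y^k\|^2 .
\]
From $M(x^{k+1})\le f(y^k)+L\|x^k-\lambda_kg^k-y^k\|^2$ we then obtain
\[
\E_kM(x^{k+1})\le M(x^k)-L^2\lambda_k\|x^k-y^k\|^2+L\lambda_k^2\E_k\|g^k\|^2 .
\]
As $M$ is bounded below, $M(x^k)$ converges and $\sum\lambda_k\|x^k-y^k\|^2<\infty$. Comparing conditional means, we also get $\sum\|x^{k+1}-x^k\|\,\|x^k-y^k\|^2<\infty$.

Suppose that a limit point $\bar x$ has $y(\bar x)\ne\bar x$. Then $\|x-y(x)\|$ is bounded away from zero on a ball around $\bar x$, so the steps that start in this ball have finite total length. Since $\bar x$ is a limit point, the sequence eventually stays in the ball. This gives $\sum\lambda_k<\infty$, a contradiction. Thus $y(\bar x)=\bar x$, so $\bar x$ is stationary and $f(\bar x)=\lim M(x^k)=:f_\infty$. It follows that $f(x^k)\to f_\infty$.

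Let $f$ be quasiconvex. We adapt the Fej\'er argument of \cite{KM,TH}, which cannot rely on monotonicity of $f(x^k)$ here. For fixed $z\in C$,
\[
\E_k\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2\lambda_k\ip{\nabla f(x^k)}{z-x^k}_++\lambda_k^2\E_k\|g^k\|^2 .
\]
So $\|x^k-z\|$ converges almost surely on the event that $f(z)\le f(x^k)$ for all large $k$. Apply this to countable dense subsets of $C$ and of the solution set. By density, almost surely $\|x^k-z\|$ converges for all solutions $z$ and for all $z\in Z:=\{z\in C:f(z)<f_\infty\}$.

If $Z$ is empty, any limit point $\bar x$ is a solution, and hence $\|x^k-\bar x\|\to0$. Otherwise, let $\bar x,\tilde x$ be limit points. The affine function $z\mapsto\|\bar x-z\|^2-\|\tilde x-z\|^2$ vanishes on $Z$, which is open in $C$. It therefore vanishes on $C$, and $z=\bar x$ gives $\bar x=\tilde x$. Finally, stationary points of a pseudoconvex function are solutions.
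\end{proof}

\subsection{Convergence rate}

From now on $C=\R^d$, and (A1)--(A3) are not needed until Section 4.1. Fix $x^*\in\R^d$ and $D\ge1$; in the applications $D=d$. For a state $(x,\lambda)$ write
\[
r=\|x-x^*\|,\qquad m=\E\ip{g_\xi(x)}{x-x^*},\qquad h=\lambda D,\qquad p=p(x,\lambda),
\]
and put $r_k=\|x^k-x^*\|$. Let $A\ge1$, $\varepsilon>0$, and let $q:(0,\infty)\to(0,1]$ be continuous and nondecreasing. We assume that, in all states,
\begin{itemize}
\item[(B1)] $m\ge rq(r)$ if $r>0$;
\item[(B2)] $\E\|g_\xi(x)\|^2\ge D$ and $\E\|g_\xi(x)\|^4\le A^2D^2$;
\item[(B3)] $hm\le A(r^2+h^2)p$;
\item[(B4)] $r^2p\le A(hm+h^2)$ if $r\ge\varepsilon$.
\end{itemize}
For small steps, (B3) and (B4) say that $p/D$ is comparable to the relative progress $\lambda m/r^2$. If $\ln(1/\kappa)$ is of order $1/D$, the step size and the error then contract at comparable rates. The algorithm is not given $q$ or $\varepsilon$. Define
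\begin{equation}\label{T}
T(\varepsilon,R)=D\int_\varepsilon^R\frac{ds}{s\,q(s)^2}.
\end{equation}

\begin{theorem}\label{t2}
Assume \textup{(B1)--(B4)}, and let $\kappa=e^{-\beta/D}$ with $0<\beta\le1/(80A)$. Define $R$ by $Rq(R)=\lambda_0D$, and suppose that $r_0\le R$ and $\varepsilon\le R/2$. There is $K=K(A,\beta)$ such that, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|x^k-x^*\|\le K\varepsilon/\sqrt\delta\qquad\text{for all }k\ge K\,T(\varepsilon,R)/\delta .
\]
\end{theorem}

The condition $r_0\le R$ holds whenever $\lambda_0\ge r_0/D$.

\begin{proof}
The letter $K$ denotes constants that depend only on $A$ and $\beta$. We measure time by the number of failures. Let $\tau_j$ be the first $k$ with $\lambda_k=\kappa^j\lambda_0$. We call $[\tau_j,\tau_{j+1})$ stage $j$ and denote its length by $n_j$. Put $h_j=\kappa^j\lambda_0D$, define $\rho_j$ by $\rho_jq(\rho_j)=h_j$, and put $q_j=q(\rho_j)$. Monotonicity of $q$ gives $\kappa\rho_j\le\rho_{j+1}\le\rho_j$. Let $J$ be the first index with $\rho_J\le2\varepsilon$.

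Since $\beta/D=\ln(\rho_j/\rho_{j+1})+\ln(q_j/q_{j+1})$, we have
\[
\frac{\beta}{D}\,q_j^{-2}\le\int_{\rho_{j+1}}^{\rho_j}\frac{ds}{s\,q(s)^2}+\frac12\big(q_{j+1}^{-2}-q_j^{-2}\big).
\]
If $J\ge1$, sum this over $j\le J-2$ and use $Dq_{J-1}^{-2}\le T(\varepsilon,2\varepsilon)/\ln2$ to get
\begin{equation}\label{stages}
Dq_{J-1}^{-2}+\sum_{j<J}q_j^{-2}\le K\,T(\varepsilon,R).
\end{equation}

\emph{A one-step inequality.} Consider a step from $(x,\lambda)$ to $x^+$, with new error $r_+$ and failure indicator $I$. Let $\Delta=r_+^2-r^2=-2\lambda\ip{g}{x-x^*}+\lambda^2\|g\|^2$. By (B2),
\[
h^2-2hm\le D\,\E\Delta\le Ah^2-2hm,\qquad D\,\E\Delta^2\le8Ah^2r^2+2A^2h^4 .
\]
Consequently $D\,\E(r_+^4-r^4)\le-4hmr^2+10Ah^2r^2+2A^2h^4$. Take any $\rho$ with $\rho q(\rho)\ge h$, so that $h\le\rho$. Put
\[
K_0=700A^3,\qquad U(x)=(r^2-K_0\rho^2)^2,\qquad H=hmr^2+h^2r^2+Ah^4\ge0 .
\]
We claim that
\begin{equation}\label{key}
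D\,\E[U(x^+)-U(x)]+h^2\rho^2+H\le K\rho^4p .
\end{equation}
By the preceding bounds, the left side is at most
\[
hm\,(4K_0\rho^2-3r^2)+h^2\big(11Ar^2+(3A^2+1-2K_0)\rho^2\big).
\]
If $r\le11A\rho$, the second term is nonpositive. If $r>11A\rho$, then $m\ge11Ah$ by (B1), and the second term is at most $hmr^2$. In both cases the sum is at most $2hm(2K_0\rho^2-r^2)$. This is nonpositive when $r^2\ge2K_0\rho^2$, and otherwise it is at most $K\rho^4p$ by (B3). So \eqref{key} holds.

Suppose also that $\rho\ge\varepsilon$. We have $\E[Ir_+^4]\le8r^4p+8A^2h^4$. Using (B4) when $r>\rho$, we bound this by $8\rho^4p+8AH$. Thus
\begin{equation}\label{key2}
D\,\E[U(x^+)-U(x)]+h^2\rho^2+\frac1{8A}\E[Ir_+^4]\le K\rho^4p .
\end{equation}

\emph{The stages before $J$.} Let $v_j=\E(r_{\tau_j}^2/\rho_j^2-K_0)^2$, so that $v_0\le K_0^2$. Let $j<J$, and assume inductively that $\tau_j<\infty$ almost surely and $v_j<\infty$. Sum \eqref{key2} with $\rho=\rho_j$ over the first $\min\{n_j,n\}$ steps of stage $j$. All terms are integrable by (B2). The expected sum of the $p_k$ is at most $1$, because a stage contains at most one failure. Let $n\to\infty$, and write $y=r_{\tau_{j+1}}^2/\rho_j^2$. Monotone convergence and Fatou's lemma give $\E n_j<\infty$ and
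\[
D\,\E(y-K_0)^2+\frac1{8A}\E y^2+q_j^2\,\E n_j\le Dv_j+K .
\]
Now $v_{j+1}=\E(\vartheta y-K_0)^2$, where $\vartheta=\rho_j^2/\rho_{j+1}^2$ satisfies $1\le\vartheta^2\le e^{4\beta/D}\le1+1/(16AD)$. Hence
\[
v_{j+1}\le\E(y-K_0)^2+\frac{\E y^2}{16AD}\qquad\text{and}\qquad v_{j+1}\le2\,\E y^2+K_0^2 .
\]
Combining the three inequalities, we arrive at
\[
\Big(D+\frac1{32A}\Big)v_{j+1}+q_j^2\,\E n_j\le Dv_j+K .
\]
It follows by induction that $v_0,\dots,v_J$ are bounded by a constant depending only on $A$ and $\beta$. It also follows that $\E n_j\le q_j^{-2}(D(v_j-v_{j+1})+K)$. The weights $q_j^{-2}$ are nondecreasing, so summation by parts and \eqref{stages} give
\begin{equation}\label{time}
\E\tau_J\le K\,T(\varepsilon,R).
\end{equation}
This is trivial if $J=0$.

\emph{The stages from $J$ on.} Fix $\rho=\rho_J$. Summing \eqref{key} from $\tau_J$ to $\tau_{J+i+1}$ in the same way gives
\begin{equation}\label{late}
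h_{J+i}^2\,\E n_{J+i}\le K(D+i)\rho^2\qquad(i\ge0).
\end{equation}
Let $W(x)=(r-2\rho)_+^2$, and consider a step of stage $J+i$, where $h=\kappa^i\rho q(\rho)$.
\begin{itemize}
\item If $r\ge4A\rho$, then \eqref{ball} and (B1) give $D\,\E[W(x^+)-W(x)]\le-hm+Ah^2\le0$.
\item If $\rho\le r<4A\rho$, the same quantity is at most $Ah^2\le A\kappa^ihm\le K\kappa^i\rho^2p$, by (B1) and (B3).
\item If $r<\rho$, then $W(x^+)\le(\lambda\|g\|-\rho)_+^2\le\lambda^4\|g\|^4/\rho^2$, so $\E W(x^+)\le A^2\kappa^ih^2/D^2$.
\end{itemize}
By \eqref{late}, the positive parts of the conditional increments of $W$ after $\tau_J$ have expected sum at most
\[
K\rho^2\sum_{i\ge0}\kappa^i\Big(\frac1D+\frac{D+i}{D^2}\Big)\le K\rho^2 .
\]
Also $\E W(x^{\tau_J})\le K\rho^2$. Lemma \ref{l1}(ii) yields $\PP(\sup_{k\ge\tau_J}r_k>(2+t)\rho)\le K/t^2$ for $t>0$. Since $\rho\le2\varepsilon$, the theorem follows from this bound and Markov's inequality applied to \eqref{time}.
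\end{proof}

\section{Applications to machine learning}

We first apply Theorem \ref{t1} to constrained, possibly nonconvex quantile regression. We then apply Theorem \ref{t2} to robust linear regression and compare SGDA with all other predictable step-size rules.

\subsection{Quantile regression with smooth predictors}

Let $\xi=(a,b)$ and $f_\xi(x)=\ell(\phi(x,a)-b)$, where $\ell(u)=\max\{c_1u,-c_2u\}$ and $c_1,c_2\in(0,1]$. We take $g_\xi=c_1\nabla_x\phi$ if the residual $\phi-b$ is nonnegative, and $g_\xi=-c_2\nabla_x\phi$ otherwise.

\begin{proposition}
Let $C$ be closed and convex with nonempty interior, and let $\E|b|<\infty$. Assume, uniformly in $a$, that
\begin{itemize}
\item $\phi(x^0,a)$ is bounded and, on an open convex set containing $C$, $\nabla_x\phi$ is $L_0$-Lipschitz and $1\le\|\nabla_x\phi\|\le G$;
\item the conditional density of $b$ is bounded, and is bounded away from zero on bounded intervals.
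\end{itemize}
Suppose either that $C$ is compact, or that $\phi(x,a)=\ip ax$ and $\E aa^\top$ is nonsingular. Then \textup{(A1)--(A3)} hold for every choice of $\lambda_0$, $\sigma$ and $\kappa$.
\end{proposition}

On a compact set, the first condition holds for every network with bounded inputs, $C^2$ activations and an output bias.

\begin{proof}
The function $t\mapsto\E[\ell(t-b)\mid a]$ has the bounded Lipschitz derivative $(c_1+c_2)\PP(b\le t\mid a)-c_2$. This gives the smoothness and unbiasedness in (A1), and $\|g_\xi\|\le G$. In the linear case $f$ is convex and coercive, so $\ip{\nabla f(x)}{x-x^0}\ge f(x)-f(x^0)\to\infty$. Thus in both cases a solution exists and (A3) holds.

Let $L_0\lambda\le2(1-\sigma)$. If the residual exceeds $\lambda G^2$ in absolute value, it keeps its sign during the step. Then \eqref{proj} gives $f_\xi(x^+)-f_\xi(x)\le-(1-L_0\lambda/2)\ip g{x-x^+}$, and the test passes. So $p=O(\lambda)$. For larger $\lambda$ this bound is trivial.

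For the lower bound, let $C$ contain the closed ball with center $y$ and radius $s$, and let $\|x-y\|+s\le R_1$ on $X$. Given $a$, one of the two possible values $g$ of $g_\xi(x)$ satisfies $\ip g{x-y}\ge0$. The point $x^+$ maximizes $\ip g{x-z}-\|x-z\|^2/(2\lambda)$ over $z\in C$. Taking $z=x+u\lambda(y-sg/\|g\|-x)$ with a small constant $u\le1/\lambda_0$, we get
\[
\ip g{x-x^+}\ge\lambda\big(us\min\{c_1,c_2\}-u^2R_1^2/2\big)\ge c\lambda
\]
for some $c>0$. Suppose that the residual has the sign corresponding to $g$ and absolute value below $\sigma c\lambda$. Then the right side of \eqref{test} is negative, and the test fails. The probability of this event is at least a constant times $\lambda$.
\end{proof}

\subsection{Robust linear regression}

Let $C=\R^d$ with $d\ge2$, and let $b=\ip a{x^*}+\zeta$, where the noise $\zeta$ is independent of $a$. We use
\[
f_\xi(x)=|\ip ax-b|,\qquad g_\xi(x)=\operatorname{sign}(\ip ax-b)\,a,\qquad\operatorname{sign}(0)=1 .
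\]
The noise need not be symmetric or have any moments, as Theorem \ref{t2} does not involve $f$ itself. A step with residual $u$ changes the loss from $|u|$ to $\big||u|-\lambda\|a\|^2\big|$. Therefore
\begin{equation}\label{fail}
\text{the test fails}\iff|\ip ax-b|<\tfrac{1+\sigma}2\,\lambda\|a\|^2 .
\end{equation}
Put
\begin{equation}\label{q}
\Pi(s)=\PP(|\zeta|\le s),\qquad q(s)=\sqrt{2/\pi}\;\E\, e^{-\zeta^2/(2s^2)} .
\end{equation}
For Gaussian features, $q$ is the radial slope of the risk, as in the smoothing formula of \cite{PF}.

\begin{proposition}\label{p2}
Let $a$ be centered, with a covariance matrix $\Sigma$ whose eigenvalues lie in $[1,B]$. In each case below, \textup{(B1)--(B4)} hold with $D=d$ and a constant $A$ depending only on $B$.
\begin{itemize}
\item[\textup{(i)}] The vector $a$ is Gaussian, the law of $\zeta$ is arbitrary, and $q(\varepsilon)\ge e^{-d}$.
\item[\textup{(ii)}] The vector $a$ is log-concave, $\Pi(2s)\le B\,\Pi(s)$ for all $s>0$, and $\varepsilon>0$ is arbitrary. Here $q$ is replaced by $cq$ for some $c=c(B)\in(0,1]$.
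\end{itemize}
\end{proposition}

Every unimodal law with mode $0$ satisfies $\Pi(2s)\le2\Pi(s)$, since $\Pi$ is then concave.

\begin{proof}
Replace $a$ by $\Sigma^{-1/2}a$ and $x-x^*$ by $\Sigma^{1/2}(x-x^*)$. The residual and $m$ are unchanged, and $r$ grows by a factor in $[1,\sqrt B]$. By \eqref{fail}, the original $p$ lies between the new failure probabilities for the steps $\lambda$ and $B\lambda$. So it suffices to treat the identity covariance. We may also assume $r>0$. Below, $\lesssim$ and $\asymp$ hide constants depending only on $B$.

Choose orthonormal coordinates with $w:=a_1=\ip a{x-x^*}/r$. Put $t=\zeta/r$, $\eta=h/r$ and $S=\|a\|^2/d$. We have $\E S=1$ and $S^2\le d^{-1}\sum_ia_i^4$, so Lemma \ref{l3} gives (B2). By \eqref{fail} and $\E w=0$,
\[
\PP(|w-t|<\eta S/2)\le p\le\PP(|w-t|\le\eta S),\qquad m=r\,\E\mu(t),
\]
where $\mu(y)=2\,\E[w\mathbf 1\{w\ge y\}]=-2\,\E[w\mathbf 1\{w<y\}]\ge0$. The remaining conditions follow from
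\begin{equation}\label{goal}
m\asymp rq(r),\qquad p\gtrsim\min\{\eta,1\}\,q(r),\qquad p\lesssim\eta q(r)+\eta^2\ \text{ if }r\ge\varepsilon .
\end{equation}

We first prepare the upper bound. Suppose that the measure $\E[1+S^2;\,w\in dy]$ has density $\lesssim\Psi(y)$, where $\int\Psi\lesssim1$ and $\sqrt\Psi$ has Lipschitz constant $\lesssim1$. Note that
\[
\mathbf 1\{|w-t|\le\eta S\}\le(1+S^2)\min\{1,\eta^2/(w-t)^2\}.
\]
Integrate this, using $\Psi(y)\lesssim\Psi(t)+(y-t)^2$ on $|y-t|\le1$ and $\int\Psi\lesssim1$ elsewhere. We obtain
\begin{equation}\label{window}
\PP(|w-t|\le\eta S\mid t)\lesssim\eta\Psi(t)+\eta^2 .
\end{equation}

(i) Let $\varphi$ be the standard normal density. Then $\mu=2\varphi$, so $m=rq(r)$. The variable $dS-w^2$ is $\chi^2_{d-1}$-distributed and independent of $w$. By the Paley--Zygmund inequality, it exceeds $d/4$ with probability at least $1/12$. Also $\PP(|w-t|<\eta/8\mid t)\gtrsim\min\{\eta,1\}\varphi(t)$, by integrating $\varphi$ from $t$ towards the origin. This proves the lower bound on $p$. In \eqref{window} we may take $\Psi(y)=(1+y^2/d)^2\varphi(y)$. Separating $t^2\le4d$ from $t^2>4d$ gives $\Psi(t)\lesssim\varphi(t)+e^{-d}$. Hence $p\lesssim\eta(q(r)+e^{-d})+\eta^2$, and \eqref{goal} follows.

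(ii) Summation over dyadic intervals and the doubling condition give, for each fixed $c>0$,
\[
\E e^{-c|t|}\asymp\PP(|t|\le c)\asymp\Pi(r)\asymp q(r).
\]
By Lemma \ref{l3}, we may take $\Psi(y)=e^{-c_0|y|/2}$, and $\mathbf 1\{|y|\le c_0/2\}\lesssim\mu(y)\lesssim\Psi(y)$. This proves the first and third parts of \eqref{goal}.

For the second part, let $E\subset[-c_0,c_0]$ be an interval. By Lemma \ref{l3}, $\PP(w\in E)\asymp|E|$, and $\PP(|a_i|\ge c_0/2\mid w\in E)\ge c'$ for all $i\ge2$ and an absolute $c'>0$. With conditional probability at least $c'/2$, a fraction at least $c'/2$ of these $d-1$ events occurs. In that case $S\ge c''$ for an absolute $c''>0$. For $|t|\le c_0/2$, take the interval $E$ with center $t$ and length $\min\{c''\eta,c_0\}$. This yields $p\gtrsim\min\{\eta,1\}\,\PP(|t|\le c_0/2)$.
\end{proof}

The next examples assume the choice of $\kappa$ and the conditions $r_0\le R$, $\varepsilon\le R/2$ of Theorem \ref{t2}, at a fixed confidence level.

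\begin{example}[Oblivious outliers]
Let $a$ be standard Gaussian and $\Pi(s)\ge\alpha\min\{1,s/\nu\}$ for all $s>0$. This covers a fraction of order $\alpha$ of inliers with noise level $\nu$, the other errors having any law. Since $q\ge0.48\,\Pi$, accuracy $O(\varepsilon)$ is reached and kept after
\[
O\Big(\frac d{\alpha^2}\Big(\ln\frac R\varepsilon+\frac{\nu^2}{\varepsilon^2}\Big)\Big)
\]
samples, provided that $q(\varepsilon)\ge e^{-d}$. Neither $\alpha$, $\nu$ nor the horizon is used by the algorithm. The second term corresponds to the error $\nu\sqrt{d/(\alpha^2k)}$, the rate obtained offline in \cite{DNS}. For $\alpha\le1/2$ no estimator has a better order on this class, which contains Gaussian noise of standard deviation $\nu/(2\alpha)$. For noiseless inliers, that is $\Pi\ge\alpha$, only the first term remains. For oblivious corruptions this gives the horizon-free rule asked for in \cite{JNR}, without the factor $\log^2n$ in the exponent.
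\end{example}

\begin{example}[Irregular noise]
Let $a$ be log-concave as in Proposition \ref{p2}, and let $\Pi(s)\asymp\min\{1,s^\omega\}$ for some $\omega>0$. The noise density may thus vanish or be infinite at $0$. Then $T(\varepsilon,R)=O(d\varepsilon^{-2\omega}+d\ln(R/\varepsilon))$. After an initial phase the error is $O((d/k)^{1/(2\omega)})$. The exponent is that of the batch least absolute deviation estimator in such models \cite{Knight}. Only the bound $B$ is needed to choose $\kappa$.
\end{example}

\subsection{Optimality among step-size rules}

Let $a\sim N(0,\mathrm{Id})$, and let the law of $\zeta$ be arbitrary. Define $q$ by \eqref{q} and $T$ by \eqref{T} with $D=d$. Let $A$ be the absolute constant of Proposition \ref{p2}(i), and fix $\beta=1/(80A)$.

A \emph{predictable rule} is an iteration $x^{k+1}=x^k-\lambda_kg^k$ from the same $x^0$, in which $\lambda_k\in\R$ is chosen before $\xi^k$ is drawn. It may use $x^*$, the law of $\zeta$, all earlier samples and independent randomness.

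\begin{theorem}\label{t3}
There is an absolute constant $K$ such that the following holds for every law of $\zeta$ and every $n\ge1$.
\begin{itemize}
\item[\textup{(i)}] Run SGDA with $\kappa=e^{-\beta/d}$ and any $\sigma$. Let $Rq(R)=\lambda_0d$, $r_0\le R$, $0<\varepsilon\le R/2$ and $q(\varepsilon)\ge e^{-d}$. With probability at least $1-3ne^{-d}$,
\[
\|x^k-x^*\|\le120\,\varepsilon\qquad\text{whenever }K\,T(\varepsilon,R)\le k\le n .
\]
\item[\textup{(ii)}] Let $0<4\varepsilon<r_0$ and $n\le T(4\varepsilon,r_0)/12$. Every predictable rule satisfies
\[
\PP\Big(\min_{k\le n}\|x^k-x^*\|\le\varepsilon\Big)\le2ne^{-d/128}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $S_k=\|a^k\|^2/d$ and $Y_k=\ip{g^k}{x^k-x^*}/r_k$, reading $r_kY_k$ as $0$ if $r_k=0$. Lemma \ref{l2} applies conditionally, with $\E_kY_k=q(r_k)$, and
\begin{equation}\label{rec}
r_{k+1}^2=r_k^2-2\lambda_kr_kY_k+\lambda_k^2dS_k .
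\end{equation}

(i) We keep the stages and the index $J$ from the proof of Theorem \ref{t2}. For $k$ in stage $j$, put $\varrho_k=\max\{\rho_j,2\varepsilon\}$ and $y_k=r_k/\varrho_k$. Then $y_0\le1$, $\lambda_kd\le\varrho_kq(\varrho_k)$ and $\kappa^{I_k}\varrho_k\le\varrho_{k+1}\le\varrho_k$. We control the rescaled error by an exponential drift argument, in the spirit of \cite{Hajek,JNR}.

Let $y_k\ge16$, so that $\eta:=\lambda_kd/r_k\le q(r_k)/16$. By \eqref{rec},
\[
y_{k+1}^d\le y_k^d\exp\big(-\eta Y_k+\eta^2S_k/2+\beta I_k\big).
\]
H\"older's inequality with three equal exponents, Lemma \ref{l2} and (B4) give
\[
\E_ky_{k+1}^d\le y_k^d\exp\big(-\eta q(r_k)+7\eta^2+2\beta p_k\big)\le y_k^d .
\]
If $y_k<16$, then $y_{k+1}\le\kappa^{-1}(16+\|a^k\|/d)$, and so $\E_ky_{k+1}^d\le e^\beta16^d(\E e^{|a_1|/16})^d\le20^d$. In all cases $\E_ky_{k+1}^d\le y_k^d+20^d$. By Lemma \ref{l1}(ii), with probability at least $1-2ne^{-d}$,
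\begin{equation}\label{band}
y_k\le60\qquad\text{for all }k\le n .
\end{equation}

Next we bound the lengths of the stages. Let $k<\tau_J$ and $y_k\le60$, and put $\bar q_k=q(\varrho_k)=\lambda_kd/\varrho_k$. By \eqref{rec},
\[
d(y_k^2-y_{k+1}^2)\le V_k:=2\bar q_ky_kY_k-\bar q_k^2S_k .
\]
Let $\theta=10^{-6}/A$ and $\Xi_k=\theta(V_k+\bar q_k^2/4)-I_k$. For all other $k$ put $\Xi_k=0$. H\"older's inequality and Lemma \ref{l2} give
\[
\ln\E_ke^{\Xi_k}\le2\theta\bar q_ky_kq(r_k)+24\theta^2\bar q_k^2y_k^2-\theta\bar q_k^2/4-p_k/4\le0,
\]
because $\bar q_ky_kq(r_k)\le3601Ap_k$ by (B3). Apply Lemma \ref{l1}(ii) from each starting index $i<n$. With probability at least $1-ne^{-d}$, we have $\sum_{k=i}^{l-1}\Xi_k\le d$ for all $i<l\le n$. Together with \eqref{band}, this gives
\[
\frac\theta4\sum_{k=i}^{l-1}\bar q_k^2\le2d+\sum_{k=i}^{l-1}I_k\qquad\text{for }i<l\le\min\{n,\tau_J\}.
\]
Group the stages $0,\dots,J-1$ into blocks of $d$ stages, counting from the end; the first block may be shorter. A block whose last stage is $j$ contains at most $12d/(\theta q_j^2)$ indices $k<n$. Except for the last block, $dq_j^{-2}$ is at most the sum of the $q_i^{-2}$ over the next block. So \eqref{stages} gives $\min\{n,\tau_J\}<K\,T(\varepsilon,R)$ for an absolute $K$. If $K\,T(\varepsilon,R)\le k\le n$, then $k>\tau_J$ and $\varrho_k=2\varepsilon$, and \eqref{band} proves (i).

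(ii) We may assume $d\ge16$, since otherwise the bound exceeds $1$. Except with probability $ne^{-d/16}$, we have $S_k\ge1/2$ for all $k<n$, and then
\[
r_k^2-r_{k+1}^2\le Q_k:=2\lambda_kr_kY_k-\lambda_k^2d/2 .
\]
Fix $i<n$ and condition on the past, with $s=r_i>0$. Put $t=d/(32s^2)$. As long as $r_k\le s$, Lemma \ref{l2} gives, whatever the value of $\lambda_k$,
\[
\ln\E_ke^{tQ_k}\le t\big(2|\lambda_k|\,s\,q(s)-\lambda_k^2d/4\big)\le q(s)^2/8 .
\]
Thus $\exp\sum_{k=i}^{l-1}(tQ_k-q(s)^2/8)$, stopped when the error first exceeds $s$, is a supermartingale. It stays at most $e^{d/128}$ except with probability $e^{-d/128}$. On the other hand, $r_l\le s/2$ requires $t\sum_{k=i}^{l-1}Q_k\ge3d/128$. By a union bound, with probability at least $1-2ne^{-d/128}$, all $i<l\le n$ with $r_i>0$ satisfy
\begin{equation}\label{half}
\max_{i\le k<l}r_k\le r_i\ \text{ and }\ r_l\le r_i/2\quad\Longrightarrow\quad l-i\ge\frac d{8q(r_i)^2}.
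\end{equation}
In particular, no single step halves the error.

On this event, suppose that $r_l\le\varepsilon$ for some $l\le n$. For $\varepsilon\le s<r_0$, let $i(s)$ be the last index $i\le l$ with $r_i>s$. Then $i(s)<l$ and $r_{i(s)}<2s$. For $2\varepsilon\le s<r_0$, apply \eqref{half} to the pair $i(s)$, $i(s/2)+1$. Since $d/(8q(2s)^2)\ge2$, we obtain
\[
i(s/2)-i(s)\ge\frac d{16\,q(2s)^2}.
\]
Integrate against $ds/s$ over $[2\varepsilon,r_0)$. The left side gives at most $\int_\varepsilon^{2\varepsilon}i(s)\,ds/s\le l\ln2$. The right side gives $T(4\varepsilon,2r_0)/16$. Hence $l>T(4\varepsilon,r_0)/12\ge n$, a contradiction.
\end{proof}

By \eqref{rec}, the first step size that minimizes $\E r_1^2$ is $\lambda^*=r_0q(r_0)/d\le r_0/d$. Overestimating it costs only a logarithm.

\begin{corollary}\label{c1}
Let $a\sim N(0,\mathrm{Id})$, let the law of $\zeta$ be arbitrary, and let $0<\varepsilon\le r_0/16$ and $1\le n\le e^{d/128}/8$. Suppose that some predictable rule reaches error at most $\varepsilon$ within $n$ steps with probability at least $1/2$. Run SGDA with $\kappa=e^{-\beta/d}$, any $\sigma$ and any $\lambda_0\ge\lambda^*$. Then for every $N\ge1$, with probability at least $1-3Ne^{-d}$,
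\[
\|x^k-x^*\|\le960\,\varepsilon\qquad\text{whenever }K\Big(n+\frac d{q(r_0)^2}\ln\frac{\lambda_0}{\lambda^*}\Big)\le k\le N,
\]
where $K$ is an absolute constant.
\end{corollary}

\begin{proof}
Theorem \ref{t3}(ii) gives $T(4\varepsilon,r_0)<12n$. Hence $d\ln2/q(8\varepsilon)^2\le12n$, which implies $q(8\varepsilon)\ge e^{-d}$. From $Rq(R)=\lambda_0d$ we get $1\le R/r_0\le\lambda_0/\lambda^*$. Therefore
\[
T(8\varepsilon,R)\le12n+d\,q(r_0)^{-2}\ln(\lambda_0/\lambda^*),
\]
and Theorem \ref{t3}(i) applies with $8\varepsilon$ in place of $\varepsilon$.
\end{proof}

\section{Conclusion}

For losses with kinks, the failures of a sampled Armijo test can carry the information needed to set the step size. Under (A1)--(A3), they produce Robbins--Monro steps and extend the quasiconvex convergence theorem of \cite{TH} to its stochastic algorithm. In robust regression with standard Gaussian features, one decay factor depending only on the dimension serves all independent noise laws. Over exponentially long horizons it matches the best predictable rule, up to constants and a logarithmic start-up cost. We have not optimized the constants or computed a numerical value of $\beta$. The comparison does not include methods with momentum or averaging, or steps that depend on the current residual. The ReLU networks trained in \cite{TH} also remain outside the models treated here.

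\end{document}
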